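\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\title{Minimax Rates for Proxy Weights\\When Weak Experiments Move Only a Few Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimenters often weight short-term metrics by regressing long-term treatment effects on short-term ones across past experiments. If the long-term outcome responds nonlinearly, the right weights depend on the baseline level of the metrics. Yet the treatments tried at any one baseline may move only $m$ of the $p$ metric directions. We determine what this rank deficiency costs in a nonparametric instrumental variable model with experiment fixed effects. We consider $K$ weak experiments of at least $K$ units each, recorded baselines, $p\ge3$, and a common mean response of H\"older smoothness $s\ge2$. We assume that the $m$ directions are smooth, linearly independent vector fields whose Lie brackets span $\R^p$. When baselines are drawn from a smooth positive density and $m\ge3$, the minimax rate for all $p$ weights at an interior baseline is $K^{-(s-1)/(2s+p-2)}$, the same as under full rank. When $m=2$, it is this rate with $K/\log K$ in place of $K$. In both cases, smooth averages of the weights have minimax rate $K^{-1/2}$. When baselines are instead fixed and evenly spread, the pointwise minimax rate gains the term $K^{-(s-1)^2/(p(s-1/r))}$, where $r$ is the bracket length needed to span. Our estimators use half-sample aggregates and do not need to know the directions.
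\end{abstract}

\section{Introduction}

Organizations that run many experiments would like to judge a new treatment by its effects on short-term metrics. To do so, they need weights that convert these effects into an effect on a long-term objective. Bibaut, Chou, Ejdemyr, and Kallus \cite{bcek} learn such weights from the covariance matrix of true average treatment effects (ATEs) across $K$ weak experiments. They assume that the block of this matrix for the $p$ short-term metrics is positive definite. In their linear models, the Ordinary Least Squares (OLS) fit to the scatterplot of true ATEs then gives the correct weights. In their nonparametric model, the correct weights are the gradient of a response function at the \emph{baseline}, that is, at the control mean of the metrics. Their Proposition 1 relates the OLS fit to a matrix-weighted average of these gradients.

The first question we study is whether the gradients themselves can be learned. Experiment fixed effects rule out comparing outcome levels across experiments, so each experiment measures one directional derivative at its own baseline. Moreover, a platform may track many more metrics than it has ways of moving them. If its treatments pull $m<p$ levers, the covariance matrix of treatment effects is singular at every baseline, even when the pooled matrix is well conditioned. We give two designs with the same distribution of short-term ATEs. In one, OLS fits perfectly while giving a metric the wrong sign, and no estimator can do better. In the other, every weight can be learned. The second design is \emph{bracket generating}: pulling the levers in different orders produces motion in the missing directions.

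The second question is how many experiments this takes. One might expect the rate to worsen with the length $r$ of the brackets needed to reach every direction. Computing brackets of estimated derivatives loses $r-1$ derivatives, and the classical subelliptic estimate gains only $1/r$ of a derivative \cite{rs}. We show that with random baselines the rate does not depend on $r$. Under the assumptions of Section~\ref{sec:setup}, for bracket-generating levers and a response of smoothness $s$, the minimax error for the weights at a given interior baseline is of order
\begin{equation}\label{eq:rate}
R_K=\Big(\frac{L_K}{K}\Big)^{\frac{s-1}{2s+p-2}},
\qquad
L_K=\begin{cases}\log K,& m=2,\\ 1,& 3\le m\le p.\end{cases}
\end{equation}
Thus three levers give the same rate as $p$ levers, and two cost exactly a logarithm. With fixed, evenly spread baselines, the brackets do matter, and the minimax error is of order $R_K+R_K'$, where
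\begin{equation}\label{eq:rate2}
R_K'=K^{-\frac{(s-1)^2}{p(s-1/r)}}.
\end{equation}
With random baselines, we also estimate a convex average of the gradients at rate $K^{-1/2}$, for any $p\ge3$ and $m\ge2$. The lower bounds are worst-case over the unit-level noise, and all constants depend on the levers.

These results add to the literature on surrogate indices built from many weak experiments. The closest works extend the jackknife to nonparametric models \cite{bkl,vkb}. They require the target to lie approximately in the span of the historical experiments, and they state rates under source or complexity conditions. We give a condition on the treatments under which directions never tried at a baseline are recoverable, together with matching lower bounds. Koch et al.\ \cite{koch} obtain minimax rates under the same weak-signal scaling, for an effect that is measured directly. In econometrics, Caetano and Escanciano \cite{ce} identify several effects from one instrument by letting the first stage vary with covariates, and \cite{df,torg} obtain identification by chaining the moves that an instrument induces. Regression with derivative data is studied in \cite{hy}. Without noise, recovering a function from its derivatives along bracket-generating fields is a consequence of the Chow--Rashevskii theorem; see \cite{harms,jean}. To our knowledge, the sharp rates for the noisy problem are new.

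The rest of the paper proceeds as follows:
\begin{itemize}
\item In Section~\ref{sec:setup}, we describe the data, the assumptions, and the parameters.
\item In Section~\ref{sec:geometry}, we present the two designs and bound the whole gradient by the derivatives along the levers.
\item In Section~\ref{sec:est}, we construct the estimators.
\item In Section~\ref{sec:lower}, we prove the matching lower bounds.
\end{itemize}

\section{Statistical Setup and Notation}\label{sec:setup}

\subsection{Data}

We observe $K$ independent experiments. Each randomizes $n$ units equally between arms $A=0$ and $A=1$, where $n$ is a multiple of four. Each unit has a primary metric $Y$ and a vector $S$ of $p\ge3$ secondary metrics. In experiment $t$,
\begin{align*}
S&=\mu_t+\pi_tA+\eta,\\
Y&=\nu_t+n^{-1/2}\zeta_tA+h(S)+\epsilon .
\end{align*}
This is the nonparametric model of \cite[Section 3.3]{bcek}, with a direct effect $n^{-1/2}\zeta_t$ added. The baseline $\mu_t\in\D=[-1,1]^p$ is recorded. The fixed effect $\nu_t$ is unrestricted and may depend on $\mu_t$.

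Given these experiment-level variables, units are independent, and identically distributed within arms. The noise $\eta$ has one unknown mean-zero law in all arms of all experiments. The error $\epsilon$ has mean zero in each arm and may depend on $\eta$ in any way. Each coordinate of $(Y,S)$ has within-arm variance at most a constant $M\ge1$.

Define the \emph{mean response} $F(x)=E[h(x+\eta)]$. The true ATEs are
\[
\tau_S(t)=\pi_t,\qquad \tau_Y(t)=F(\mu_t+\pi_t)-F(\mu_t)+n^{-1/2}\zeta_t .
\]
Let $\|\cdot\|_{C^s}$ be the H\"older norm on $[-2,2]^p$. It bounds the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older constants of those of order $k$.

\begin{assumption}[Smooth response]\label{a:smooth}
$\|F\|_{C^s}\le M$ for a given $s\ge2$.
\end{assumption}

The case $s=2$ corresponds to the bounded Hessian assumed in \cite{bcek}. Smooth noise makes $F$ smoother than $h$, which motivates larger $s$.

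\begin{assumption}[Baselines]\label{a:design}
One of the following holds.
\begin{itemize}
\item \emph{Random baselines.} The $\mu_t$ are i.i.d.\ with an unknown density $f$ that is positive and $C^\infty$ on $\D$.
\item \emph{Fixed baselines.} The $\mu_t$ are nonrandom. With $\Delta=K^{-1/p}$, any two are at least $\Delta/M$ apart, and every point of $\D$ is within $M\Delta$ of one of them.
\end{itemize}
\end{assumption}

\subsection{Local Treatment-effect Covariance Matrix}

Let $X_1,\dots,X_m$, with $2\le m\le p$, be $C^\infty$ vector fields on $\R^p$ that are linearly independent at each point of $\D$. We call them \emph{levers} and write $X(x)$ for the $p\times m$ matrix with these columns. The levers are unknown to the analyst.

\begin{assumption}[Weak effects along the levers]\label{a:weak}
We have $n\ge K$ and $\pi_t=n^{-1/2}X(\mu_t)\xi_t$. The unobserved doses $\xi_t\in\R^m$ and direct effects satisfy $|\xi_t|\le M$, $|\zeta_t|\le M$, $E[\xi_t\xi_t^\top\mid\mu_t]=I_m$, and $E[\xi_t\zeta_t\mid\mu_t]=0$.
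\end{assumption}

The factor $n^{-1/2}$ keeps the signal-to-noise ratio of each estimated ATE bounded. The condition $n\ge K$ describes, for example, thousands of experiments with millions of units each. The last condition is a baseline-by-baseline form of the INSIDE assumption used in \cite{bcek}. The local covariance matrix, uncentered and rescaled, is
\[
\Lambda(x)=nE[\pi_t\pi_t^\top\mid\mu_t=x]=X(x)X(x)^\top .
\]
It has rank $m$ everywhere on $\D$.

\subsection{Statistical Parameters}

Our first parameter is $\beta(x_0)=\nabla F(x_0)$, for $x_0$ in the interior of $\D$. A new treatment that shifts $S$ by a small $\pi$ from baseline $x_0$ has mediated effect $\beta(x_0)^\top\pi+O(|\pi|^2)$ on $Y$. This holds whether or not $\pi$ lies along the old levers. Our second parameter is
\[
\bar\beta=\int\rho(x)\nabla F(x)\,dx,
\]
where $\rho$ is a given $C^\infty$ probability density with compact support in the interior of $\D$. It supplies a single linear proxy whose weights are convex averages of the local ones.

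Throughout, $K$ is large. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on $p$, $s$, $M$, the levers, $f$, and $x_0$ or $\rho$. They do not depend on $K$, $n$, $F$, or the noise laws.

\section{Singular Covariances and Relationship to Proxies}\label{sec:geometry}

\subsection{Two Designs with the Same Short-term Effects}\label{sec:example}

Take $p=3$, uniform baselines, standard normal $\eta$, and no direct effects. Let $\xi_t$ be uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$, so that each treatment pulls one lever. For $\kappa=\pm1$, let
\[
X_1(x)=(1,0,x_2)^\top,\qquad X_2(x)=(0,1,\kappa x_1)^\top .
\]
The law of $\tau_S(t)$ is the same for both signs. Its covariance matrix is $n^{-1}\operatorname{diag}(1,1,2/3)$, which is positive definite.

When $\kappa=1$, no treatment changes $x_3-x_1x_2$. Consider
\[
h(x)=F(x)=-x_3+c\,(x_3-x_1x_2).
\]
For every $c$, we have $\tau_Y(t)=-\pi_{t,3}$ exactly. The scatterplot of true ATEs lies in a plane, and ordinary and total least squares both return $(0,0,-1)$. Yet the true weight on the third metric is $c-1$ at every baseline, which is $+1$ when $c=2$.

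No other estimator can detect this. Let $\nu_t=-F(\mu_t)$ and
\begin{equation}\label{eq:error}
\epsilon=F(\mu_t+\pi_tA)-h(S)+\epsilon',
\end{equation}
where $\epsilon'$ is an independent standard normal. This error has mean zero in each arm, and it gives $Y=A\tau_Y(t)+\epsilon'$. The law of the data is therefore free of $c$.

When $\kappa=-1$, our theorems apply. For $s=2$, they give rate $(\log K/K)^{1/5}$ for $\beta(x_0)$ and rate $K^{-1/2}$ for $\bar\beta$. The pooled covariance matrix thus cannot tell us whether the weights are learnable.

\subsection{Bracket-generating Levers}

The Lie bracket of two vector fields is $[V,V']=(DV')V-(DV)V'$. The brackets of length one are the levers. Those of length $k+1$ are the fields $[X_j,V]$ with $V$ of length $k$. The levers are \emph{bracket generating at $x_0$} if their brackets span $\R^p$ at $x_0$. The \emph{step} at $x_0$ is the least $r$ for which the brackets of length at most $r$ span.

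In the example, $[X_1,X_2]=(\kappa-1)e_3$, so the design with $\kappa=-1$ has step two. Two levers can generate any dimension: the fields
\begin{equation}\label{eq:chain}
X_1=e_1,\qquad X_2=e_2+x_1e_3+\dots+x_1^{p-2}e_p
\end{equation}
have step $p-1$ everywhere. In fact, a generic pair of smooth fields is bracket generating \cite{lobry}.

For $u\in\R^m$, let $\phi_u$ be the time-one flow of $\sum_ju_jX_j$. We use the classical commutator formula \cite{nsw,jean}. For each bracket $V$ of length $k$, a fixed finite composition of the maps $\phi_{\pm\vartheta e_j}$ sends $x$ to $x+\vartheta^kV(x)+O(\vartheta^{k+1})$ as $\vartheta\downarrow0$, uniformly on compact sets. The inverse composition does the same for $-V$.

\begin{proposition}\label{p:key}
Suppose that the brackets of length at most $r$ span $\R^p$ at every point of a compact set $\mathcal E$ in the interior of $\D$. Let $\|F\|_{C^s}\le1$, and suppose that $|X^\top\nabla F|\le\delta+g$ almost everywhere on $\D$, for a number $\delta\ge0$ and a function $g\ge0$. Then, uniformly over $x_0\in\mathcal E$ and sufficiently small $w>0$,
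\[
|\nabla F(x_0)|\lesssim w^{s-1}+\delta\,w^{1/r-1}+L(w)^{1/2}\,w^{-p/2}\,\|g\|_{L^2(\D)},
\]
where $L(w)=\log(1/w)$ if $m=2$ and $L(w)=1$ if $m\ge3$.
\end{proposition}

\begin{proof}
Put $\ell=w^{1/r}\ge w$, fix a coordinate $i$, and let $B_w$ be the Euclidean ball of radius $w$ around $x_0$.

\emph{Step 1: A maneuver.} Write $e_i=\sum_Vc_VV(x_0)$, summing over brackets of length at most $r$. The coefficients can be taken bounded uniformly over $\mathcal E$. For $V$ of length $k$, apply the commutator formula with $\vartheta=(|c_V|w)^{1/k}$ and the sign of $c_V$. Composing the results gives a nonrandom map $\Psi$ that follows the fields $\pm X_j$ for total time $O(\ell)$. It satisfies
\[
\Psi(x)=x+we_i+O(w\ell)\qquad\text{whenever }|x-x_0|=O(\ell).
\]

\emph{Step 2: A random path.} Draw $x$ uniformly from $B_w$ and, independently, $u$ uniformly from the unit ball of $\R^m$. Starting at $x$, follow the field $Xu$ for time $\ell$, perform the maneuver, and then follow $-Xu$ for time $\ell$. The path stays within $O(\ell)$ of $x_0$, and hence in $\D$. Since $\phi_{-\ell u}$ inverts $\phi_{\ell u}$ and has derivative $I+O(\ell)$, the path ends at
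\[
y=\phi_{-\ell u}\circ\Psi\circ\phi_{\ell u}(x)=x+we_i+O(w\ell)\in B_{3w}.
\]

\emph{Step 3: The path spreads out.} Given $u$, the position at any time is the image of $x$ under a diffeomorphism with Jacobian $1+O(\ell)$. Its conditional density is therefore $O(w^{-p})$.

Consider the position at time $\vartheta$ on the first leg, or at time $\vartheta$ before the end of the third leg. Its conditional density vanishes at $z$ unless $\phi_{-\vartheta u}(z)\in B_{3w}$. For $z$ within $O(\ell)$ of $x_0$, the map $u\mapsto\phi_{-\vartheta u}(z)$ has derivative $-\vartheta\{X(x_0)+O(\ell)\}$. As $X(x_0)$ is injective,
\[
|\phi_{-\vartheta u}(z)-\phi_{-\vartheta u'}(z)|\gtrsim\vartheta|u-u'| .
\]
The values of $u$ that contribute at $z$ thus form a set of diameter $O(w/\vartheta)$. Averaging over $u$ shows that the unconditional density $q_\vartheta$ satisfies
\[
\|q_\vartheta\|_\infty\lesssim Q(\vartheta):=w^{-p}\min\{1,(w/\vartheta)^m\}.
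\]
The maneuver does not depend on $u$, so the density remains $O(Q(\ell))$ throughout the second leg.

\emph{Step 4: Its occupation density is small.} For probability densities, $\int q_\vartheta q_{\vartheta'}\le\|q_\vartheta\|_\infty$. On the first and third legs, this gives
\[
\Big\|\int_0^\ell q_\vartheta\,d\vartheta\Big\|_{L^2}^2
=2\int_0^\ell\!\!\int_0^\vartheta\!\Big(\int q_\vartheta q_{\vartheta'}\Big)d\vartheta'\,d\vartheta
\lesssim\int_0^\ell\vartheta\,Q(\vartheta)\,d\vartheta\lesssim w^{2-p}L(w).
\]
On the second leg, the corresponding quantity is $O(\ell^2Q(\ell))=O(w^{2-p})$, because $m\ge2$. Along the path, $F$ changes at rate at most $|X^\top\nabla F|$. By the Cauchy--Schwarz inequality,
\[
E|F(y)-F(x)|\lesssim\Xi:=\delta\ell+w^{1-p/2}L(w)^{1/2}\|g\|_{L^2(\D)} .
\]

\emph{Step 5: From differences to the gradient.} Let $P$ be the Taylor polynomial of $F$ at $x_0$ of degree $\lceil s\rceil-1$, and let $N=\sup_{B_{3w}}|\nabla P|\ge|\nabla F(x_0)|$. Since $|F-P|\lesssim w^s$ on $B_{3w}$,
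\[
E|P(x+we_i)-P(x)|\lesssim\Xi+w^s+w\ell N .
\]
A polynomial that is periodic in every coordinate is constant. Equivalence of norms on polynomials of bounded degree modulo constants therefore gives, after rescaling,
\[
wN\lesssim\sum_{i=1}^pE|P(x+we_i)-P(x)|\lesssim\Xi+w^s+w\ell N .
\]
For small $w$, the last term is absorbed on the left. Dividing by $w$ completes the proof.
\end{proof}

In words, moving a distance $w$ in an untried direction takes a detour of length $w^{1/r}$. A systematic error $\delta$ accumulates over the whole detour. A square-integrable error does not, because we can average over many nearly disjoint detours. The logarithm at $m=2$ is the familiar growth of electrical resistance in the plane.

The proof combines two known ideas: integration along commutator paths, as in \cite{nsw,mm}, and the use of random paths to bound resistance \cite{lp}. A related pointwise bound on $F$ in terms of $|X^\top\nabla F|$ is the representation formula of \cite{flw}.

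\section{Estimating Proxy Weights}\label{sec:est}

\subsection{Split-sample Covariances}

Split each arm in half, and let $\widehat\tau^{(1)}(t)$ and $\widehat\tau^{(2)}(t)$ be the differences in means on the two halves. Following the cross-fold jackknife of \cite{bkl}, define
\[
W_t=n\,\widehat\tau^{(1)}_S(t)\,\widehat\tau^{(2)}_S(t)^\top,\qquad
Z_t=n\,\widehat\tau^{(1)}_S(t)\,\widehat\tau^{(2)}_Y(t).
\]
Given the experiment-level variables, the halves are independent, with means $O(n^{-1/2})$ and variances $O(n^{-1})$. Hence $W_t$ and $Z_t$ have bounded second moments given $\mu_t$. A Taylor expansion and Assumption~\ref{a:weak} yield
\begin{equation}\label{eq:moments}
E[W_t\mid\mu_t]=\Lambda(\mu_t),\qquad
E[Z_t\mid\mu_t]=\Lambda(\mu_t)\nabla F(\mu_t)+O(K^{-1/2}).
\end{equation}

We use two disjoint groups of experiments, $\T_1$ and $\T_2$, each of size $\asymp K$. The following notation lets us treat both designs at once.
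\begin{itemize}
\item With random baselines, split the indices evenly. Let $\lambda_1=\lambda_2$ be Lebesgue measure on $\D$, and let $\Gamma=f\Lambda$.
\item With fixed baselines, partition $\D$ into congruent cubic \emph{cells} of side between $5M\Delta$ and $10M\Delta$. Each cell contains at least two baselines; put one in each group. Let $\lambda_j$ be the empirical distribution of the baselines in $\T_j$, and let $\Gamma=\Lambda$.
\end{itemize}
In both cases, $|X(x)^\top z|\lesssim|\Gamma(x)z|$ for all $x\in\D$ and $z\in\R^p$.

\begin{proposition}\label{p:gamma}
Under Assumptions~\ref{a:smooth}--\ref{a:weak}, for each fixed $c\in(0,1/2)$ there is an estimator $\widehat\Gamma$ based on $\T_1$ whose error $D=\sup_{\D}\|\widehat\Gamma-\Gamma\|$ satisfies $E[D^2]\lesssim K^{2c-1}$.
\end{proposition}

\begin{proof}
Partition $\D$ into congruent cubic blocks of side $H\asymp K^{-c/p}$, and fix an integer $k\ge p/(2c)$. For a block with center $\bar x$, let $\varphi(x)$ list the monomials of degree less than $k$ in $(x-\bar x)/H$, set to zero off the block. The matrix $G=\int\varphi\varphi^\top d\lambda_1$ has eigenvalues of order $H^p$. With fixed baselines, this follows from Riemann sums, since $\Delta/H\to0$. On the block, define entry by entry
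\[
\widehat\Gamma(x)=\varphi(x)^\top G^{-1}\frac1{|\T_1|}\sum_{t\in\T_1}\varphi(\mu_t)W_t .
\]
Its mean is the $L^2(\lambda_1)$ projection of $\Gamma$ onto polynomials. This projection is bounded in the supremum norm and reproduces Taylor polynomials, so the bias is $O(H^k)$. Each coefficient has variance $O(H^{-p}/K)$. Summing over the $O(H^{-p})$ blocks gives $E[D^2]\lesssim H^{2k}+H^{-2p}/K\lesssim K^{2c-1}$.
\end{proof}

\subsection{Estimating the Weights at a Given Baseline}

When $m<p$, we cannot invert $\Lambda$ in \eqref{eq:moments}. Instead, we weight the $Z_t$ to balance worst-case bias against variance, as in Donoho's optimal recovery approach \cite{donoho}. Fix a coordinate $i$, and put $\psi(F)=\partial_iF(x_0)$ and $\delta=K^{-s/(2s+p-2)}$. For $v\in L^2(\lambda_2;\R^p)$, define
\[
J_\Gamma(v)=\sup_{\|\Phi\|_{C^s}\le1}\Big|\psi(\Phi)-\int v^\top\Gamma\nabla\Phi\,d\lambda_2\Big|
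+\delta\|v\|_{L^1(\lambda_2)}+K^{-1/2}\|v\|_{L^2(\lambda_2)} .
\]
Since $p\ge3$, we have $\delta=K^{c-1/2}$ for some $c\in(0,1/2)$. Take $\widehat\Gamma$ from Proposition~\ref{p:gamma} with this $c$. Let $\widehat v$ minimize the convex function $J_{\widehat\Gamma}$ up to an error $1/K$, and set
\[
\widehat\beta_i(x_0)=\frac1{|\T_2|}\sum_{t\in\T_2}\widehat v(\mu_t)^\top Z_t .
\]
Here and below, we take the first near-minimizer in a fixed countable dense set, which ensures measurability. The estimator uses no knowledge of the levers, $m$, $r$, or $f$.

\begin{theorem}\label{t:upper}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:weak} hold and that the levers are bracket generating at the interior point $x_0$, with step $r$. With $R_K$ and $R_K'$ as in \eqref{eq:rate} and \eqref{eq:rate2},
\[
E|\widehat\beta(x_0)-\beta(x_0)|\lesssim
\begin{cases}R_K&\text{with random baselines},\\ R_K+R_K'&\text{with fixed baselines}.\end{cases}
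\]
The first bound is uniform over compact interior sets on which the levers are bracket generating.
\end{theorem}

\begin{proof}
\emph{Reduction to $J_\Gamma$.} Condition on the data in $\T_1$. By \eqref{eq:moments}, $\widehat\beta_i(x_0)$ has mean $\int\widehat v^\top\Gamma\nabla F\,d\lambda_2+O(K^{-1/2}\|\widehat v\|_{L^1})$ and variance $O(\|\widehat v\|_{L^2}^2/K)$. Its conditional mean absolute error is thus $O(J_\Gamma(\widehat v))$.

The functions $J_\Gamma$ and $J_{\widehat\Gamma}$ differ by $O(D\|v\|_{L^1})$, so each is at most $O(1+D/\delta)$ times the other. It follows that
\[
J_\Gamma(\widehat v)\lesssim(1+D/\delta)^2\big(\inf J_\Gamma+1/K\big).
\]
Since $E[D^2]\lesssim\delta^2$, it suffices to bound $\inf J_\Gamma$.

\emph{Duality.} Let $\mathcal C$ be the set of triples $(\Phi,a,b)$ with $\|\Phi\|_{C^s}\le1$, $\|a\|_{L^\infty(\lambda_2)}\le\delta$, and $\|b\|_{L^2(\lambda_2)}\le K^{-1/2}$. Then
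\[
J_\Gamma(v)=\max_{\mathcal C}\Big\{\psi(\Phi)-\int v^\top(\Gamma\nabla\Phi-a-b)\,d\lambda_2\Big\}.
\]
The set $\mathcal C$ is convex. It is compact when $\Phi$ has the $C^1$ topology and $a,b$ have the weak $L^2$ topology. The expression in braces is affine and continuous in $v$ and in the triple separately. By the minimax theorem,
\[
\inf J_\Gamma=\max\big\{\psi(\Phi):(\Phi,a,b)\in\mathcal C,\ \Gamma\nabla\Phi=a+b\ \ \lambda_2\text{-a.e.}\big\}.
\]
Any feasible triple satisfies $|X^\top\nabla\Phi|\lesssim\delta+|b|$, $\lambda_2$-almost everywhere.

\emph{Random baselines.} Apply Proposition~\ref{p:key} with $w=w_1:=(L_K/K)^{1/(2s+p-2)}$. Since $\delta\le w_1^s$, all three terms are $O(w_1^{s-1})=O(R_K)$.

\emph{Fixed baselines.} We first extend the bound from the baselines to $\D$. On the unit cube, polynomials of degree less than $s$ satisfy $\|\nabla P\|_\infty\le C_{p,s}\|P\|_\infty$. Hence there is an integer $N_0$ with the following property: on a cube made of $N_0^p$ cells, $\sup|P|$ is at most twice the maximum of $|P|$ over any set meeting every cell.

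Apply this to a Taylor polynomial of $X_j^\top\nabla\Phi$, whose remainder on such a cube is $O(\Delta^{s-1})$. For every $x\in\D$ and a constant $C$, we obtain
\[
|X^\top\nabla\Phi|(x)\lesssim\delta+\Delta^{s-1}+g(x),\qquad
g(x)=\max_{t\in\T_2:\ |\mu_t-x|\le C\Delta}|b(\mu_t)| .
\]
Here $\|g\|_{L^2(\D)}^2\lesssim\Delta^p\sum_{t\in\T_2}|b(\mu_t)|^2\lesssim1/K$. Now apply Proposition~\ref{p:key} with $w=\max\{w_1,w_2\}$, where $w_2=\Delta^{(s-1)/(s-1/r)}$. All terms are $O(w^{s-1})$, and $w_2^{s-1}=R_K'$.
\end{proof}

\subsection{Estimating Average Weights}

For $\bar\beta$, we use Jerison's Poincar\'e inequality \cite{jerison} in the following form. If the levers are bracket generating on an open set, each of its points has arbitrarily small open neighborhoods $B$ such that
\[
\|\Phi-\Phi_B\|_{L^2(B)}\le C_B\|X^\top\nabla\Phi\|_{L^2(B)}\qquad\text{for all }\Phi\in C^1(\R^p),
\]
where $\Phi_B$ is the mean of $\Phi$ on $B$. These neighborhoods are the Carnot--Carath\'eodory balls. Our estimator has the one-step debiased form used in \cite{bkl,vkb}.

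\begin{theorem}\label{t:avg}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:weak} hold with random baselines, and that the levers are bracket generating throughout the interior of $\D$. There is an estimator $\widehat\beta$, based on $(\mu_t,W_t,Z_t)_{t\le K}$ and using no knowledge of the levers or $f$, such that $E|\widehat\beta-\bar\beta|\lesssim K^{-1/2}$.
\end{theorem}

\begin{proof}
Choose closed cubes $U_0$ and $U$ with $\operatorname{supp}\rho\subset U_0\subset\operatorname{int}U$ and $U\subset\operatorname{int}\D$. Write $\|\cdot\|$ for the $L^2(U)$ norm. Fix $i$, and now let $\psi(\Phi)=\int\rho\,\partial_i\Phi=-\int\Phi\,\partial_i\rho$.

Cover $U_0$ by finitely many of the above neighborhoods, all contained in $U$. The means of $\Phi$ on two overlapping neighborhoods differ by $O(\|X^\top\nabla\Phi\|)$. As $U_0$ is connected, $\Phi$ is within $O(\|X^\top\nabla\Phi\|)$ of a constant in $L^2(U_0)$. Since $\int\partial_i\rho=0$, we get $|\psi(\Phi)|\lesssim\|\Gamma\nabla\Phi\|$. The Riesz representation theorem then gives a fixed $v^*\in L^2(U;\R^p)$ with $\mathcal B_\Gamma(v^*)=0$, where
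\[
\mathcal B_\Gamma(v)=\sup_{\Phi\in C^1:\ \|\nabla\Phi\|\le1}\Big|\psi(\Phi)-\int_Uv^\top\Gamma\nabla\Phi\Big| .
\]

Fix $c\in(0,1/2)$ with $2c<(s-1)/(2s+p-2)$, so that $R_K\lesssim K^{-2c}$. Redefine $\delta=K^{c-1/2}$, and split the experiments evenly into three groups.

On the first group, compute $\widehat\Gamma$ as in Proposition~\ref{p:gamma}. Let $\widehat v$ minimize $\mathcal B_{\widehat\Gamma}(v)+\delta\|v\|$ up to an error $\delta$, and extend it by zero outside $U$. We have $|\mathcal B_{\widehat\Gamma}(v)-\mathcal B_\Gamma(v)|\le D\|v\|$. Comparison with $v^*$ therefore gives
\[
\|\widehat v\|\lesssim1+D/\delta,\qquad \mathcal B_\Gamma(\widehat v)\lesssim\delta(1+D/\delta)^2 .
\]

On the second group, compute the estimator of Theorem~\ref{t:upper} at every point of $U$. Among functions of $C^s$ norm at most $M$, let $\widetilde F$ have the gradient closest to this estimator in $L^1(U)$, up to an error $1/K$. Then $E\|\nabla(\widetilde F-F)\|_{L^1(U)}\lesssim R_K$. Both gradients are bounded, so $E\|\nabla(\widetilde F-F)\|\lesssim R_K^{1/2}\lesssim K^{-c}$.

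On the third group, $\T_3$, set
\[
\widehat\beta_i=\psi(\widetilde F)+\frac1{|\T_3|}\sum_{t\in\T_3}\widehat v(\mu_t)^\top\{Z_t-W_t\nabla\widetilde F(\mu_t)\}.
\]
Given the first two groups, its standard deviation is $O(K^{-1/2}\|\widehat v\|)$. By \eqref{eq:moments}, its bias is at most $\mathcal B_\Gamma(\widehat v)\|\nabla(F-\widetilde F)\|+O(K^{-1/2}\|\widehat v\|)$. The first two groups are independent and $E[D^2]\lesssim\delta^2$. The mean absolute error is therefore $O(\delta K^{-c}+K^{-1/2})=O(K^{-1/2})$.
\end{proof}

\section{Lower Bounds for Proxy Weights}\label{sec:lower}

\subsection{Optimality of the Rates}

For fixed baselines, we use the existence of \emph{privileged coordinates} (\cite[Section 4]{bellaiche}; \cite[Section 2.1]{jean}). If the step at $x_0$ is $r$, there are a smooth chart $(z_1,\dots,z_p)$ centered at $x_0$ and integers $1=d_1\le\dots\le d_p=r$ such that, for small $\ell$ and all $i,j$,
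\begin{equation}\label{eq:priv}
|X_j^\top\nabla z_i|\lesssim\ell^{\,d_i-1}\qquad\text{on the box }\{|z_k|\le\ell^{\,d_k}\text{ for all }k\}.
\end{equation}

\begin{theorem}\label{t:lower}
Fix any baseline design, levers, and dose law allowed by Assumptions~\ref{a:design} and~\ref{a:weak}. Suppose that the levers are bracket generating at the interior point $x_0$, with step $r$. Taking the supremum over the models of Section~\ref{sec:setup} with these ingredients,
\[
\inf_{\widehat\beta}\sup E|\widehat\beta-\beta(x_0)|\gtrsim
\begin{cases}R_K&\text{with random baselines},\\ R_K+R_K'&\text{with fixed baselines},\end{cases}
\]
and $\inf_{\widehat\beta}\sup E|\widehat\beta-\bar\beta|\gtrsim K^{-1/2}$. These bounds hold even if the estimator knows the design, the levers, the unit-level data, and every $\pi_t$. They also hold if there are no direct effects and $h$ itself has $C^s$ norm at most $M$ on $\R^p$.
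\end{theorem}

\begin{proof}
\emph{Reduction to one function.} Call a smooth, compactly supported $\Phi$, which may depend on $K$, \emph{hidden} if its $C^s$ norm on $\R^p$ is $O(1)$ and
\[
\sum_{t=1}^KE|X(\mu_t)^\top\nabla\Phi(\mu_t)|^2\lesssim1 .
\]
We claim that any linear functional $\psi$ of the mean response has minimax error $\gtrsim|\psi(\Phi)|$ for each hidden $\Phi$.

Let $\eta$ be zero with probability $2/3$ and standard normal otherwise. The map from $h$ to $F$ is then $\frac23(I+\frac12\mathcal G)$, where $\mathcal G$ is Gaussian convolution. Since $\mathcal G$ does not increase H\"older norms on $\R^p$, the Neumann series gives an inverse of norm at most $3$. For a small constant $\alpha>0$, the response $F=\alpha\Phi$ thus comes from an $h$ of norm at most $M$.

Take $\zeta_t=0$, $\nu_t=-F(\mu_t)$, and $\epsilon$ as in \eqref{eq:error}, so that $Y=A\tau_Y(t)+\epsilon'$. Compare this model with the one for $\alpha=0$. The baselines, doses, and secondary metrics have the same joint law in both. The Kullback--Leibler divergence is therefore
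\[
\frac n4\sum_{t=1}^KE[\tau_Y(t)^2]\lesssim\alpha^2\Big(\sum_{t=1}^KE|X(\mu_t)^\top\nabla\Phi(\mu_t)|^2+\frac Kn\Big)\lesssim\alpha^2 .
\]
Le Cam's two-point inequality proves the claim.

We now construct hidden functions, using two elementary facts. First, if $w\le1$ and the derivatives of each order $k\le\lceil s\rceil$ are $O(w^{s-k})$, then the $C^s$ norm is $O(1)$. Second, in either design, a cube of side $w\ge\Delta$ contains $O(Kw^p)$ baselines in expectation. The scale $w_1=(L_K/K)^{1/(2s+p-2)}$ exceeds $\Delta$.

\emph{Average weights.} Take $K^{-1/2}$ times a fixed smooth, compactly supported function equal to $x_1$ on $\D$. It is hidden, and its average gradient is $K^{-1/2}e_1$.

\emph{The rate $R_K$ for $m\ge3$.} Let $\chi$ be smooth and supported in the unit ball, with $\partial_p\chi(0)=1$. With $w=w_1$, take $\Phi(x)=w^s\chi((x-x_0)/w)$. The sum of squares is $O(Kw^{2s+p-2})=O(1)$, and $|\nabla\Phi(x_0)|\ge w^{s-1}=R_K$.

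\emph{The rate $R_K$ for $m=2$.} Use orthogonal coordinates $x-x_0=(y,z)\in\R^2\times\R^{p-2}$, in which $X_1(x_0)$ and $X_2(x_0)$ span the $y$-plane. Put $w=w_1$ and $\bar w=w^{2/3}$. Let $\chi_1$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Let $\chi_2$ be smooth and supported in the unit ball of $\R^{p-2}$, with $|\nabla\chi_2(0)|=1$. Define
\[
\Phi(x)=w^s\,\chi_1\!\Big(\frac{\log(|y|/w)}{\log(\bar w/w)}\Big)\,\chi_2(z/w).
\]
For $k\ge1$, the $k$th derivatives of the middle factor vanish outside $w\le|y|\le\bar w$ and are $O(|y|^{-k}/\log(1/w))$ inside. Hence $\Phi$ has bounded $C^s$ norm, and $|\nabla\Phi(x_0)|=w^{s-1}=R_K$.

The $z$-components of the levers vanish at $x_0$, so they are $O(\bar w)$ on the set $\{|y|\le\bar w,\ |z|\le w\}$, which supports $\Phi$. On this set,
\[
|X^\top\nabla\Phi|\lesssim w^s\Big(\frac1{(|y|+w)\log(1/w)}+\frac{\bar w}{w}\Big).
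\]
Summing the square over cubes of side $w$ bounds the sum of squares by a constant times
\[
Kw^{2s+p-2}\Big(\frac1{\log(1/w)}+\frac{\bar w^4}{w^2}\Big)
=\log K\,\Big(\frac1{\log(1/w)}+w^{2/3}\Big)\lesssim1 .
\]
So $\Phi$ is hidden.

\emph{The rate $R_K'$ for fixed baselines.} If $r=1$, then $R_K'\le R_K$, so suppose that $r\ge2$. Put $w=\Delta^{(s-1)/(s-1/r)}$ and $\ell=w^{1/r}$. Note that $w/\Delta\to\infty$. With $\chi$ as above, define in privileged coordinates
\[
\Phi_0=w^s\chi\big(z_1/\ell^{\,d_1},\dots,z_p/\ell^{\,d_p}\big),
\]
extended by zero. Every width $\ell^{\,d_i}$ is at least $w$, and the last equals $w$. Hence $\Phi_0$ has bounded $C^s$ norm and $|\nabla\Phi_0(x_0)|\gtrsim w^{s-1}$. By \eqref{eq:priv} and the chain rule,
\[
|X^\top\nabla\Phi_0|\lesssim w^s/\ell=\Delta^{s-1}.
\]

This signal is small enough to cancel at every baseline. Let $\gamma_t$ be the orthogonal projection of $\nabla\Phi_0(\mu_t)$ onto the span of the levers at $\mu_t$, so that $|\gamma_t|\lesssim\Delta^{s-1}$. Let $\chi_0$ be smooth, equal to one near the origin, and supported in the ball of radius $1/(3M)$. Set
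\[
\Phi(x)=\Phi_0(x)-\sum_{t=1}^K\gamma_t^\top(x-\mu_t)\,\chi_0\Big(\frac{x-\mu_t}{\Delta}\Big).
\]
The summands have disjoint supports, and their derivatives of order $k$ are $O(\Delta^{s-k})$. By construction, $X(\mu_t)^\top\nabla\Phi(\mu_t)=0$ for every $t$. Thus $\Phi$ is hidden. The correction changes the gradient at $x_0$ by $O(\Delta^{s-1})=o(w^{s-1})$, so $|\nabla\Phi(x_0)|\gtrsim w^{s-1}=R_K'$.
\end{proof}

\subsection{Comparing Fixed and Random Baselines}

Theorems~\ref{t:upper} and~\ref{t:lower} determine both pointwise rates up to constants. Comparing exponents, fixed baselines are polynomially worse than random ones exactly when
\[
2(s-1)^2<p\,(1-1/r).
\]
This never happens under full rank, where $r=1$. It never happens when $s\ge1+\sqrt{p/2}$, whatever the step. For a case where it does, take $s=2$ and the two levers \eqref{eq:chain} with $p=4$. The rate is $(\log K/K)^{1/6}$ with random baselines and $K^{-3/20}$ on a grid.

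The last construction explains the gap. On a fixed design, the response can have a small slope along the levers between baselines and none at them, and this slope accumulates over a long detour. A response chosen before the baselines are drawn cannot be aligned with them in this way.

\section{Conclusion}

We have studied when weak experiments reveal the weights of a nonlinear proxy. A positive definite pooled covariance matrix is not sufficient, and positive definite local matrices are not necessary. In our model with random baselines, three bracket-generating levers attain the full-rank pointwise rate, two lose exactly a logarithm, and two suffice for root-$K$ estimation of average weights.

These results have limits. We assume that baselines are recorded and fill a $p$-dimensional region, that the mean response is shared across experiments, and that $n\ge K$. Our constants depend on the levers and can be large when the brackets are nearly degenerate. Our lower bounds use a noise law with an atom. Smoother noise makes $F$ smoother, in which case Theorem~\ref{t:upper} may be applied with a larger $s$.

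Several questions remain. We do not treat levers whose rank changes with the baseline, or experiments of bounded size. It would also be useful to test for bracket generation from short-term data alone, since this would tell an experimenter in advance whether long-term follow-up can reveal all the weights.

\end{document}
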